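# Attack first, select later: a short proof of the robustness of WaterMax

Claude

*Autonomous unpublished manuscript*

## Abstract

A text watermark is useful only if it survives editing. For the WaterMax scheme, Giboulot and Furon give a closed-form approximation of the detection power under attack. This paper gives a simpler proof of their result. Applying the attack to all the drafts before the best one is selected reduces the problem to one covariance and the central limit theorem. The proof covers every pattern of edits in their model and replaces the approximation sign by an error bound.

## 1 Introduction

The output of a large language model is often edited before anyone asks where it came from. A watermark [1, 7] must therefore remain detectable when only part of the text is intact, and its designer needs to know how much power is lost.

WaterMax [6] writes a text of $L=N\ell$ tokens as $N$ chunks of $\ell$ tokens. A secret key attaches a standard normal variable to each token. For each chunk, the generator samples $n$ drafts and keeps the one whose variables have the largest sum. The detector compares the sum over the whole text with a threshold $\tau$.

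The main theoretical result of Giboulot and Furon [6, Prop. 5.2] concerns an attack leaving a proportion $\alpha$ of the variables intact. It gives the probabilities of false alarm and of detection as

$$
P_{FA}=\Phi(-\tau/\sqrt L),\qquad
P_D\approx\Phi\left(\frac{\Phi^{-1}(P_{FA})+\alpha\sqrt N\,e(n)}{\sqrt{1+\alpha^2(v(n)-1)}}\right).\tag{1}
$$

Here $\Phi$ is the standard normal c.d.f., $e(n)$ and $v(n)$ are the mean and variance of the maximum of $n$ independent standard normal variables, and the approximation is meant for large $N$.

This paper proves (1) by exchanging the order of the selection and the attack. The exchange brings three benefits:

- The proof is short. The parameter $\alpha$ becomes a correlation coefficient, found by counting the terms common to two sums (Prop. 3.1).
- The approximation receives an error bound that holds wherever the edits fall (Prop. 4.1).
- The role of the location of the edits becomes explicit, and shows that the error bound for (1) must depend on $P_{FA}$ (Prop. 4.2).

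## 2 Related Work

Zhao et al. [11] bound the effect of edits on the score of green-list watermarks. Bahri and Wieting [2] study a selection scheme close to WaterMax, with exact error rates for Gamma variables on unedited text and an experimental study of attacks. The only derivation of (1) we know of is the original one, which its authors present as a sketch.

**The original derivation.** Appendices D and E of [6] select first and attack afterwards. The argument has five stages:

1. Approximate the unattacked score by a Gaussian.
2. Write the singular $L$-dimensional Gaussian law of the token variables given that score.
3. Push this law through a matrix that extracts the intact tokens.
4. Remove the conditioning with the law of total variance.
5. Add the noise due to the new tokens.

The law in stage 2 is that of i.i.d. variables given their sum. It does not hold for a watermarked text with several chunks. It would give variance $2\ell$ to the difference between two chunk scores, whereas this variance is $2\ell v(n)$. For this reason, the distribution of the attacked score does depend on which tokens survive, contrary to what is asserted there.

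**Concomitants of order statistics.** When i.i.d. pairs are ranked by their first coordinate, the second coordinates are called concomitants. For normal pairs, a concomitant is a multiple of the order statistic plus independent noise. This fact and its proof by regression are classical, see David [4] and David and Galambos [5]. Song et al. [8] study the moments of the summands of ranked normal sums, and Biau [3, Prop. 3.2] uses the identity (2) below for selection on a proxy criterion.

We claim no novelty for that identity, and we reprove it in a few lines. It is a scalar relative of the Gaussian conditioning in [6]. Our observation is that an attacked chunk, new tokens included, is such a concomitant. One covariance then replaces stages 2 to 5, and the unattacked case needs no separate treatment.

## 3 Main Idea: Attacking all the drafts

This section treats a text made of a single chunk. The variables $U_{k,t}$, for drafts $1\le k\le n$ and positions $1\le t\le\ell$, are i.i.d. $\mathcal N(0;1)$. The normalized draft scores, the selected draft and its score are

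$$
X_k=\frac1{\sqrt\ell}\sum_{t=1}^{\ell}U_{k,t},\qquad K=\arg\max_k X_k,\qquad M=X_K .
$$

The attack keeps a set $A$ of $\alpha\ell$ positions. It fills the others with fresh $\mathcal N(0;1)$ variables $\bar U_t$, independent of each other and of the drafts.

The variables of the selected draft are awkward to handle, because the selection has destroyed their independence and their normality. Before the selection they have both properties. We therefore attack every draft, including those that will be discarded:

$$
Y_k=\frac1{\sqrt\ell}\Big(\sum_{t\in A}U_{k,t}+\sum_{t\notin A}\bar U_t\Big).
$$

The detector sees $Y_K$. For each fixed $k$, the scores $X_k$ and $Y_k$ are standard normal and share a proportion $\alpha$ of their terms, so their correlation is $\alpha$.

**Proposition 3.1.** *The normalized score of the attacked chunk is*

$$
Y_K=\alpha M+R,\qquad R\sim\mathcal N(0;1-\alpha^2)\ \text{ independent of }M.\tag{2}
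$$

*In particular, its mean is $\alpha e(n)$ and its variance is $1+\alpha^2(v(n)-1)$.*

The proof is in Appendix A. This mean and this variance are the two quantities that appear in (1). It remains to add up the chunks.

## 4 Attacking chunks of text

This section states the result for $N$ chunks, then examines attacks that damage some chunks more than others.

### 4.1 The model

We use the model of [6, Sect. 5.2]. Under $\mathcal H_0$ (no watermark), the score $\Lambda$ is a sum of $L=N\ell$ i.i.d. standard normal variables. Under $\mathcal H_1$, the $N$ chunks are selected independently as in Sect. 3. Any fixed set of $\alpha L$ variables is kept, and $\Lambda$ is their sum plus $(1-\alpha)L$ fresh variables. We write $P_{FA}=\mathbb P(\Lambda>\tau\mid\mathcal H_0)$ and $P_D=\mathbb P(\Lambda>\tau\mid\mathcal H_1)$.

Let $\alpha_i\in[0,1]$ be the proportion kept in chunk $i$, so that $\alpha=\frac1N\sum_i\alpha_i$. Define

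$$
\beta=\frac1N\sum_i\alpha_i^2,\qquad z=\Phi^{-1}(P_{FA}),\qquad
\Psi(b)=\Phi\left(\frac{z+\alpha\sqrt N\,e(n)}{\sqrt{1+b\,(v(n)-1)}}\right)\quad(0\le b\le1).
$$

With this notation, (1) reads $P_D\approx\Psi(\alpha^2)$.

### 4.2 Detection under attack

**Proposition 4.1.** *For each $n\ge1$ there is a constant $C_n$ such that, for all $N$, $\ell$, $\tau$ and every attack, $P_{FA}=\Phi(-\tau/\sqrt L)$ and*

$$
|P_D-\Psi(\beta)|\le\frac{C_n}{\sqrt N},\tag{3}
$$

$$
|P_D-\Psi(\alpha^2)|\le\frac{C_n(1+|z|)}{\sqrt N}.\tag{4}
$$

The proof is in Appendix B. Inequality (4) is the result of Giboulot and Furon with an error term. The error vanishes uniformly over attacks and chunk lengths for any fixed $P_{FA}$, and more generally whenever $|z|=o(\sqrt N)$.

If all the chunks lose the same proportion, then $\beta=\alpha^2$ and (3) gives (1) uniformly in $P_{FA}$ as well. This includes $\alpha=1$, the formula without attack of [6, Prop. 5.1]. Appendix D shows that both bounds persist when the attack changes the size of the text.

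These bounds give a rate. We do not optimize $C_n$ and make no numerical claim for small $N$.

### 4.3 Uneven attacks

The dependence on $z$ in (4) comes from formula (1) itself, so no proof can remove it.

**Proposition 4.2.** *Let $N$ be even, let the attack keep exactly the first $N/2$ chunks, and choose $\tau$ so that $z=1-\sqrt N e(n)/2$. As $N\to\infty$,*

$$
P_D\to\Phi\left(\sqrt{\frac{2}{1+v(n)}}\right),\qquad\text{whereas}\qquad
\Psi(\alpha^2)=\Phi\left(\sqrt{\frac{4}{3+v(n)}}\right).
$$

The proof is in Appendix C. The two values differ whenever $v(n)\neq1$, for instance when $n=2$, where $v(2)=1-1/\pi$. For $n=10$, where $v(10)\approx0.34$, they are about $0.89$ and $0.86$. For concentrated edits at a very low false-alarm rate, $\beta$ should be used in place of $\alpha^2$.

## 5 Independence

This section lists the assumptions, all of which are shared with the derivation in [6].

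**Token variables.** The variables are independent within and across drafts, and the generator retains one draft per chunk ($m=1$ in [6]). Real drafts may share passages, and hence variables. Section 6 of [6] measures this effect and proposes ways to reduce it.

**Edits.** The intact positions do not depend on the values of the variables, which models an attacker without the key. They may be random: if they are drawn independently of the variables, with a given total proportion $\alpha$, then (4) follows by averaging.

## 6 Conclusion

Before the selection, an attack on WaterMax only replaces the score of each draft by a correlated copy. The robustness formula of Giboulot and Furon follows from this correlation and the central limit theorem, without any description of the individual tokens of a watermarked text. The same argument bounds the error of the formula and corrects its variance for uneven attacks.

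## A Proof of proposition 3.1

The variables $X_j$ and $Y_k$ are jointly Gaussian, centered, and of variance 1. Counting common terms gives $\operatorname{Cov}(Y_k,X_j)=\alpha$ if $j=k$, and $0$ otherwise. Hence $R_k=Y_k-\alpha X_k$ has law $\mathcal N(0;1-\alpha^2)$ and is uncorrelated with $\mathbf X=(X_1,\dots,X_n)$, thus independent of it.

Given $\mathbf X$, the index $K$ is fixed, so $R=R_K$ has this same law whatever the value of $\mathbf X$. Therefore $R$ is independent of $M$, and $Y_K=\alpha M+R$. ∎

## B Proof of proposition 4.1

We use the central limit theorem in its Berry–Esseen form [9, Ch. V]. If $S$ is a sum of independent variables $W_i$ with finite third moments, and $S$ has mean $\mu$ and variance $\sigma^2>0$, then for every $t$,

$$
\Big|\mathbb P(S>t)-\Phi\Big(\frac{\mu-t}{\sigma}\Big)\Big|\le \frac{c}{\sigma^{3}}\sum_i\mathbb E|W_i-\mathbb EW_i|^3,\tag{5}
$$

where $c$ is an absolute constant ($c\le0.5606$ by [10, Thm. 7]). Below, $e=e(n)$, $v=v(n)>0$, and $C$ denotes constants depending only on $n$.

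**False alarm.** Under $\mathcal H_0$, $\Lambda\sim\mathcal N(0;L)$. Thus $P_{FA}=\Phi(-\tau/\sqrt L)$, that is, $\tau=-z\sqrt L$.

**Inequality (3).** A sum ignores the order of its terms, so we may place the fresh variables in the vacated positions. Under $\mathcal H_1$, $S=\Lambda/\sqrt\ell$ is then a sum of $N$ independent variables $W_i=\alpha_iM_i+R_i$ of the form (2). Hence

$$
\mu=\alpha Ne,\qquad \sigma^2=N\big(1+\beta(v-1)\big)\ge N\min(1,v),\qquad \sum_i\mathbb E|W_i-\mathbb EW_i|^3\le CN.\tag{6}
$$

The last bound holds because $|W_i-\mathbb EW_i|\le|M_i-e|+|R_i|$ and $R_i$ is a centered normal variable of variance at most 1. Taking $t=\tau/\sqrt\ell=-z\sqrt N$ in (5) gives (3).

**Inequality (4).** If $n=1$, then $v=1$ and $\Psi$ is constant. Otherwise $e>0$. Put $x=z+\alpha\sqrt Ne$ and $s=1+b(v-1)$. Since $s$ lies between $v$ and $1$, the decay of the normal density $\varphi$ gives

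$$
|\Psi'(b)|=\frac{|v-1|\,|x|}{2s^{3/2}}\,\varphi\Big(\frac x{\sqrt s}\Big)\le\frac C{1+|x|}.
$$

Both $\beta$ and $\alpha^2$ lie in $[0,\alpha]$, and $\alpha=(x-z)/(e\sqrt N)$. Therefore

$$
|\Psi(\beta)-\Psi(\alpha^2)|\le\frac{C}{1+|x|}\cdot\frac{|x|+|z|}{e\sqrt N}\le\frac{C(1+|z|)}{e\sqrt N}.
$$

Together with (3), this proves (4). ∎

## C Proof of proposition 4.2

Half of the $\alpha_i$ equal 1 and the others equal 0, so $\alpha=\beta=1/2$ and $z+\alpha\sqrt Ne(n)=1$. The two displayed values are $\Psi(1/2)$ and $\Psi(1/4)$, which do not depend on $N$. By (3), $P_D$ tends to the first. ∎

## D Attacks that change the size of the text

Giboulot and Furon remark that the received text need not have the size of the generated one. The remark holds if the parameters are read on the received text.

Suppose that any number of chunks was generated, and that the detector receives $L$ variables, $\alpha L$ of which are intact. Put $N=L/\ell$, which need not be an integer. Define $\alpha_i$ and $\beta$ as before, with sums over all the generated chunks. We still have $\alpha=\frac1N\sum_i\alpha_i$ and $0\le\beta\le\alpha\le1$.

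Apply Appendix A with the fresh variables left out of $Y_k$. The covariances with $\mathbf X$ are unchanged, and $Y_k$ now has variance $\alpha_i$. The intact part of chunk $i$ thus contributes $\alpha_iM_i+R_i$ to $S=\Lambda/\sqrt\ell$, where $R_i\sim\mathcal N(0;\alpha_i-\alpha_i^2)$ is independent of $M_i$. The third absolute central moment of this contribution is at most $C\alpha_i^{3/2}\le C\alpha_i$.

Each of the $(1-\alpha)N\ell$ fresh variables contributes a separate centered summand, with variance $1/\ell$ and third absolute moment at most $2/\ell$. Adding the means, variances and third moments gives (6) again. The rest of Appendix B applies unchanged, so Proposition 4.1 holds in this setting too. ∎
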